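# Deterministic Orders in Block Coordinate Descent and Block Sparse Kaczmarz: A Nearly Quadratic Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block coordinate descent with $c$ blocks, using either the standard stepsizes $1/L_i$ or exact block minimization. Every deterministic rule that selects blocks from the observed history needs $c^{3-o(1)}$ steps to halve the error on some strongly convex function. On the same function, uniform sampling needs $O(c\ln c)$ steps and the cyclic order $O(c^3\ln c)$. Moreover, a single function defeats all predetermined orders, each from a suitable starting point. The functions are not restricted to quadratics and have blocks of dimension $c^3$. The Block Sparse Kaczmarz method with constant stepsizes behaves differently, although it is a special case. Every matrix has one periodic order that attains the randomized descent bound up to a polylogarithmic factor, for all consistent right-hand sides, shrinkage parameters and dual starting points.

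**Key Words:** block coordinate descent, sparse Kaczmarz method, lower complexity bounds, convex interpolation, derandomization.

## 1 Introduction

**Overview.** The Block Sparse Kaczmarz method [6] solves

$$\min_{x\in\mathbb R^n}\ \lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b \tag{1}$$

by using one of $c$ blocks of equations per step. Petra [10] identified it with block coordinate gradient descent on the dual of (1). She drew the blocks at random in order to apply Nesterov's rates [8]. We ask whether this randomness is needed, and whether the answer is the same on both sides of the identification.

Sun and Ye [14] showed that the cyclic order can be slower than random sampling by a factor of order $c^2$. They asked whether some other deterministic coordinate method comes close to the randomized one. The choice of order alone offers many candidates. One can change the permutation in every sweep, use a pseudorandom sequence, revisit small groups of blocks recursively, or react to the observed progress.

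**Contribution and Organization.** We show that, with the standard steps, no such rule improves the worst-case exponent of the cyclic order. The gap to random sampling remains $c^{2-o(1)}$ (Theorem 2.2). It persists for predetermined orders that are tailored to the function, if the starting point is chosen afterwards (Theorem 2.3).

Both results concern large $c$, blocks of dimension $c^3$, and a strong convexity modulus of order $1/\ln c$. They do not cover damped steps, extrapolation, or rules that inspect gradients of blocks they do not update.

For Block Sparse Kaczmarz with constant stepsizes, an order tailored only to the matrix loses at most a polylogarithmic factor (Theorem 6.1). With respect to fixed orders, the Kaczmarz duals are therefore separated from the general class by nearly the largest possible margin.

Section 2 states the lower bounds. Section 3 reduces them to the construction of a finite data set, which we carry out in Sections 4 and 5. Section 6 treats the Kaczmarz method.

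**Notation.** We write $[c]=\{1,\dots,c\}$. A vector $y$ has blocks $y_{(i)}\in\mathbb R^{m_i}$, and $\nabla_{(i)}\psi$ is the corresponding block of the gradient. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|y\|_\infty:=\max_i\|y_{(i)}\|$. The minimal value of $\psi$ is $\psi^*$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 2 Block Coordinate Descent with Deterministic Orders

We rescale the blocks so that all block Lipschitz constants are $L_i=1$. Let $\mathcal S_\mu$ be the class of differentiable, $\mu$-strongly convex functions with

$$\|\nabla_{(i)}\psi(y+h)-\nabla_{(i)}\psi(y)\|\le\|h\|\qquad\text{whenever $h$ is supported on block $i$.}$$

> **Algorithm 1: Block Coordinate Descent**
>
> For $k=0,1,\dots$, select $i_k\in[c]$ and change only this block, by
>
> (G) the gradient step $y^{(k+1)}_{(i_k)}=y^{(k)}_{(i_k)}-\nabla_{(i_k)}\psi(y^{(k)})$, or
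>
> (E) exact minimization of $\psi$ over the block.

One of the two updates is used throughout a run. A *deterministic rule* computes $i_k$ as an arbitrary function of the iterates and function values up to time $k$ and of the gradients $\nabla_{(i_j)}\psi(y^{(j)})$, $j<k$.

Applying a block gradient step to $\psi-\langle\nabla\psi(y),\cdot\rangle$ gives the known inequality [4]

$$\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle\ge\tfrac12\|\nabla\psi(y')-\nabla\psi(y)\|_\infty^2. \tag{2}$$

We first recall two upper bounds, compare [3, 8, 13].

**Proposition 2.1.** *Let $\psi\in\mathcal S_\mu$ and use either update. Independent uniform sampling multiplies the expected gap $\psi-\psi^*$ by at most $1-\mu/c$ per step. The cyclic order multiplies the gap by at most $1-\mu/c^2$ per sweep of $c$ steps.*

*Proof.* Let $\delta_k$ be the decrease in step $k$. We have $\|\nabla_{(i_k)}\psi(y^{(k)})\|^2\le2\delta_k$ and $\|\nabla\psi\|^2\ge2\mu(\psi-\psi^*)$, which gives the first claim.

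Both updates satisfy $\langle\nabla\psi(y^{(k+1)}),y^{(k+1)}-y^{(k)}\rangle\le0$. By (2), step $k$ therefore changes each block of the gradient by at most $\sqrt{2\delta_k}$. Over a sweep we get $\|\nabla\psi(y^{(0)})\|_\infty\le\sum_{k<c}\sqrt{2\delta_k}$. Hence $\|\nabla\psi(y^{(0)})\|^2\le2c^2\sum_{k<c}\delta_k$, which gives the second claim. □

The factor $c^2$ between these bounds is attained on quadratics by every repeated permutation [14] and by two symmetrized variants [18]. Fresh random permutations remove this example [5], and their complexity on general strongly convex functions is studied in [19]. Oracle lower bounds for finite sums also separate deterministic from randomized methods [17], but only by the square root of the number of summands. The following results apply to all orders.

**Theorem 2.2** (Every deterministic rule). *There are absolute constants $C,c_0$ with the following property. Let $c\ge c_0$, $m_1=\dots=m_c=c^3$ and $\mu=1/(500\ln c)$. There is an integer*

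$$T\ge c^3\exp\big(-C(\ln\ln c)^2\big)$$

*such that, for either update and every deterministic rule, some $\psi\in\mathcal S_\mu$ satisfies*

$$\psi(y^{(T)})-\psi^*\ge\tfrac34\big(\psi(y^{(0)})-\psi^*\big)>0 \tag{3}$$

*when Algorithm 1 starts at $y^{(0)}=0$.*

**Theorem 2.3** (One function for all sequences). *With the same parameters and for either update, there is one $\psi\in\mathcal S_\mu$ such that every sequence $(i_0,\dots,i_{T-1})\in[c]^T$ satisfies (3) for some starting point.*

By Proposition 2.1, the exponent 3 is optimal in both theorems. Uniform sampling halves the expected gap on these functions in $O(c\ln c)$ steps from every starting point.

## 3 Block Smooth Interpolation

We show that (2) is sufficient for interpolation, up to a logarithm. For ordinary smoothness an exact criterion is given in [15]. Our proof adapts the convex envelope construction of [1].

**Lemma 3.1.** *Let $(y_j,g_j,f_j)$, $j\in[Z]$, with $Z\ge3$, satisfy*

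$$f_{j'}-f_j-\langle g_j,y_{j'}-y_j\rangle\ge\frac1{2K}\|g_{j'}-g_j\|_\infty^2\qquad\text{for all }j,j'.$$

*Then there is a differentiable convex function $\phi$ with $\phi(y_j)=f_j$ and $\nabla\phi(y_j)=g_j$ whose block Lipschitz constants are at most $2eK\ln Z$.*

*Proof.* Put $\ell_j(y)=f_j+\langle g_j,y-y_j\rangle$ and $n_{jj'}=(g_{j'}-g_j)/\|g_{j'}-g_j\|_\infty$, with $0/0=0$. The hypothesis gives

$$\ell_{j'}(y)-\ell_j(y)\le\langle g_{j'}-g_j,y-y_j\rangle-\frac{\|g_{j'}-g_j\|_\infty^2}{2K}\le\frac K2\langle n_{jj'},y-y_j\rangle^2 .$$

With $r=2\ln Z$, the function

$$F_j(y)=\ell_j(y)+\frac K2\Big(\sum_{j'}|\langle n_{jj'},y-y_j\rangle|^r\Big)^{2/r}$$

therefore majorizes every $\ell_{j'}$. If $h$ is supported on one block, then $|\langle n_{jj'},h\rangle|\le\|h\|$. So (A.1) yields

$$F_j(y+h)+F_j(y-h)-2F_j(y)\le K(r-1)Z^{2/r}\|h\|^2\le2eK\ln Z\,\|h\|^2. \tag{4}$$

Let $\phi(y)$ be the infimum of $\sum_a\theta_aF_{j_a}(z_a)$ over all finite convex combinations $y=\sum_a\theta_az_a$ and all indices $j_a$. Then $\phi$ is convex and $\ell_j\le\phi\le F_j$ for every $j$. Shifting all $z_a$ by $\pm h$ shows that $\phi$ satisfies (4).

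Thus $\phi$ has all partial derivatives and, being convex, is differentiable. On each block, (4) is the second-difference form of the stated Lipschitz bound. Finally, $\ell_j\le\phi\le F_j$ determines the value and gradient at $y_j$. □

## 4 A Resisting Trajectory

Fix a deterministic rule. As with a resisting oracle [7, 17], we first produce the iterates, using new orthogonal directions as the run proceeds. We choose the unobserved parts of the gradients afterwards. Most blocks of the gradient will have size $c^{1-o(1)}$, while the selected blocks will be small on average.

The main difficulty is that a rule may stay on a small set of blocks, where convexity limits the possible motion. We therefore divide the run into rounds, which end only when enough different blocks have been selected. These rounds resemble the phases used in the analysis of paging [12].

Throughout, $c$ is sufficiently large. Set

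$$\Lambda=\ln c,\qquad \eta=\Lambda^{-5},\qquad \nu=\lceil100\ln\Lambda\rceil,\qquad \chi(w)=(1+\log_2w)^\nu,$$

$$X=\lceil\chi(c^3)\rceil,\qquad Q=X^{24},\qquad G=X^{26},\qquad T=\lfloor c^3/X^{80}\rfloor .$$

Then $X\ge2^\nu\ge\Lambda^{69}$, $(2/3)^\nu\le\Lambda^{-40}$ and $\ln X\lesssim(\ln\ln c)^2$. Let $L=100\Lambda$. Put $\gamma=1/L$ for update (G) and $\gamma=1$ for update (E).

### 4.1 Rounds

Let $\pi(w)$ be the largest power of two not exceeding $\max\{1,w^{2/3}/\chi(w)\}$. The logarithm of $w^{2/3}/\chi(w)$ is convex in $\log w$ and vanishes at $w=1$. Hence $\pi$ is nondecreasing. Also

$$\frac{w^{2/3}}{2\chi(w)}\le\pi(w)\le w^{2/3},\qquad \pi(w)=1\ \text{ for } w\le2^\nu .$$

For integers $1\le p\le r$ define

$$\rho(p,r)=Q\cdot\#\{j\in[p,r]:\ \pi(j-p+1)\text{ divides }j\}.$$

With $w=r-p+1\le c^3$ we have

$$\tfrac12Qw^{1/3}\le\rho(p,r)\le10QXw^{1/3}. \tag{5}$$

For the lower bound, count the multiples of $\pi(w)$. For the upper bound, the range $2^a\le j-p+1<2^{a+1}$ contributes at most $2^a/\pi(2^a)\le2X2^{a/3}$ integers.

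Round $r\ge1$ maintains a set $B_r$ of blocks. Initially $B_r$ contains only the block that ended round $r-1$, or block 1 if $r=1$. A step on a block outside $B_r$ is called a *move* and adds the block to $B_r$. The round ends with the first move after which

$$|B_p\cup\dots\cup B_r|\ge1+\rho(p,r)\qquad\text{for all }p\in[r]. \tag{6}$$

This move is the *exit* of the round. All other moves are *regular*. Let $w_r$ be the largest $w$ for which condition $p=r-w+1$ of (6) failed just before the exit. Put $S_r=B_{r-w_r+1}\cup\dots\cup B_r$ and $w_0=2^\nu$.

We follow the rule for $T$ steps and then select $1,2,\dots,c$ until the current round ends. It does end, because (5) gives $1+\rho(p,r)\le c/2$ for $r\le T+1$. In total there are $R\le T+1$ rounds and at most $T+c$ steps, and $|S_r|\le c/2$.

**Lemma 4.1.**

(a) *We have $|S_r|=1+\rho(r-w_r+1,r)$, and $\pi(w_r)$ divides $r$. Before the exit of round $r$, its block belongs to none of $B_{r-w_r+1},\dots,B_r$.*

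(b) *At least one of $w_{r-w_r},\dots,w_{r-1}$ is $\ge2^\nu$.*

(c) *For any $W$ consecutive rounds, $\sum_{r:\,w_r\le2W}w_r^{2/3}\lesssim\Lambda W\chi(2W)$.*

*Proof.* (a) Let $p=r-w_r+1$. The exit repairs condition $p$ by adding one block to the union. If $p<r$, this condition held at the end of round $r-1$, so $\rho(p,r)>\rho(p,r-1)$. This gives the divisibility, which is trivial for $p=r$.

(b) Suppose that $j\ge1$ and $w_j<2^\nu$, and put $p=j-w_j+1$. At the start of round $j+1$, condition $p$ lacks exactly $Q$ blocks. Each condition $p'>p$ lacks at most $Q$, and a block that is new for $p$ is new for $p'$. Hence $p$ fails as long as any $p'>p$ fails, and so $w_{j+1}\ge w_j+1$. If (b) were false, iterating this would give $w_r\ge w_r+1$.

(c) Let $2^a\le2W$. By (a), at most $3W/\pi(2^a)$ of the rounds have $2^a\le w_r<2^{a+1}$. Each contributes at most $4\pi(2^a)\chi(2W)$. There are $O(\Lambda)$ values of $a$. □

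### 4.2 Iterates and Values

Number the moves $l=1,\dots,N$. Let $l_r$ be the exit of round $r$, with $l_0=0$. An iterate is in *stage* $s$ if exactly $s$ moves precede it. Stage $s$ belongs to round $r$ if $l_{r-1}\le s<l_r$. Let $C_s$ be the set $B_r$ as it stands in that stage. The set $C_N$ consists of the last exit block.

Define the amplitudes

$$a_l=\sqrt{|C_{l-1}|}\ \text{ for regular moves},\qquad a_{l_r}=Gw_r^{1/3}\ \text{ for }r\ge0.$$

The regular moves of a round thus have $a_l^2=1,2,3,\dots$. By (5) and Lemma 4.1(a), for $r\ge1$,

$$Q\le|B_r|\le|S_r|\le11QXw_r^{1/3}=11a_{l_r}/X,\qquad a_{l_r}\le c. \tag{7}$$

In each block fix distinct coordinate vectors $e_0,\dots,e_{T+c}$ and $e'_1,\dots,e'_{T+1}$. Let $M(s,t)$ be the set of blocks that make a move in $(s,t]$. Suppose move $l$ is made by block $i$, and let $l^-$ be the previous move of $i$, or $0$ if there is none. The *increment* of move $l$ is

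$$P_l=a_le_l+Q\sum_{r:\ l^-<l_r<l}|M(l_r,l)|^{-1/2}\,e'_r\ \in\mathbb R^{m_i}.$$

Increments of the same block have disjoint supports. For fixed $r$, the numbers $|M(l_r,l)|$ that occur are distinct. The squared $e'_r$ coordinates of all increments therefore sum to at most $Q^2(1+\Lambda)$.

Start from $y^{(0)}=0$. Whenever block $i$ is selected, whether or not the step is a move, set

$$y_{(i)}\leftarrow(1-\gamma)y_{(i)}+\gamma\cdot(\text{sum of the increments of block $i$ so far}). \tag{8}$$

The sum includes the increment of the current step if it is a move. Let $\bar u$ be the sum of all increments of the run, each placed in its block, and put

$$f^{(k)}=\tfrac12\|y^{(k)}\|^2-\langle\bar u,y^{(k)}\rangle .$$

The rule is shown the iterates and the values $f^{(k)}/L$. As the gradient of the selected block, it is shown $1/L$ times the difference between $y_{(i)}$ and the sum in (8). All of these depend only on the selections already made, so the run is well defined.

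Each coordinate of $y^{(k)}$ is zero until the move whose increment contains it. Afterwards it is nondecreasing and lies between $\gamma$ and $1$ times its value in $\bar u$. If $y,y'$ are in stages $s<t$, it follows that

$$\|y'-y\|^2\ge\gamma^2E(s,t),\qquad E(s,t):=\sum_{s<l\le t}a_l^2 . \tag{9}$$

The squared amplitudes of the regular moves of round $r$ sum to at most $|B_r|^2$. So (7) and Lemma 4.1(c), with $W=R$, give $\|\bar u\|^2\lesssim\Lambda XG^2R$. Hence

$$\|\bar u\|^2\le c^3X^{-26}. \tag{10}$$

### 4.3 Announced Moves

The gradient that causes a move has to be built up before the move takes place. For a move $l$ in round $r$, put $o(l)=l_{r-1}$ if it is regular and $o(l)=l_{r-w_r}$ if it is the exit. By Lemma 4.1(a),

$$\text{the block of move $l$ makes no move in $[o(l),l)$ and is in none of }C_{o(l)},\dots,C_{l-1}. \tag{11}$$

Define

$$\alpha_l(s)=\min\Big\{a_l,\ \eta\Big(\sum_{o(l)\le j\le s}a_j^2\Big)^{1/2}\Big\}.$$

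We call move $l$ *announced* at stage $s$ if $\alpha_l(s)=a_l$.

**Lemma 4.2.** *At a stage $s$ of round $p$, the following moves are announced:*

(a) *the regular moves of round $p$ with $a_l^2\le4\max\{Q,|C_s|\}$;*

(b) *the exit of each round $r\ge p$ with $w_r\ge\max\{8\eta^{-6},2(r-p)\}$;*

(c) *the exit of round $p$.*

*In particular, every move $l$ is announced from stage $l-1$ on.*

*Proof.* (a) With $j=|C_s|$, the sum in $\alpha_l(s)$ is at least $G^2+j(j-1)/2\ge\frac14\max\{Q,j\}^2$. Now use $\eta^2Q\ge16$.

(b) The sum contains $w_r-(r-p)\ge w_r/2$ terms of size at least $G^2$, and $\eta^2w_r/2\ge w_r^{2/3}$.

(c) By (b) we may assume $w_p<8\eta^{-6}$. By Lemma 4.1(b), the sum is at least $G^22^{2\nu/3}$. Moreover $\eta^22^{2\nu/3}\ge4\eta^{-4}\ge w_p^{2/3}$. □

Let $u(s)$ be obtained from $\bar u$ by replacing each coordinate $a_l$ with $\alpha_l(s)$ and deleting the $e'_r$ coordinates with $l_r>s$. A block is *pinned* at stage $s$ if it belongs to $C_s$ or makes move $s+1$. Every step taken from stage $s$ is on a pinned block.

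**Lemma 4.3.** *The vector $u(s)$ equals $\bar u$ on the supports of the increments of moves $l\le s+1$. On a block pinned at $s$, all its other coordinates vanish. For $s<t$,*

$$\|u(t)-u(s)\|_\infty^2\le2\eta^2E(s,t).$$

*Proof.* The first claim follows from Lemma 4.2.

Let $i$ be pinned at $s$, and let $l>s+1$ be a move of $i$. Then (11) gives $o(l)>s$, so $\alpha_l(s)=0$. If $P_l$ contained some $e'_r$ with $l_r\le s$, then $i$ would make no move in $[l_r,s+1]$ and could not be pinned.

Since $\alpha_l$ is constant from stage $l-1$ on, $|\alpha_l(t)-\alpha_l(s)|^2$ is at most $\eta^2$ times the sum of $a_j^2$ over $(s,t]\cap[o(l),l)$. For the moves of one block these intervals are disjoint, by (11). The $e'_r$ coordinates add at most $Q^2\le\eta^2G^2$ for each exit in $(s,t]$. □

### 4.4 Distances and the Main Estimate

For $s\le t$ put $d(s,t)=d(t,s)=\sqrt{E(s,t)}+|M(s,t)|$. This is a metric on the stages. Let $\tau_i(s)$ be the minimum of $c$ and the distance from $s$ to the set of stages at which block $i$ is pinned.

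**Lemma 4.4.**

(a) *For $0<x\le c$, at most $1+3x$ blocks outside $C_s$ have $\tau_i(s)<x$. Hence among any $j\ge4$ blocks outside $C_s$, at least $j/2$ have $\tau_i(s)\ge j/12$.*

(b) *For $s<t$ and $\sigma\in\{s,t\}$,*

$$d(s,t)^2\lesssim E(s,t)+\sum_{i\in M(s,t)}\tau_i(\sigma).$$

*Proof.* (a) The stages at distance less than $x$ from $s$ form an interval $[s^-,s^+]$. A block pinned in this interval lies in $C_{s^-}\cup M(s^-,s)\cup M(s,s^+)$ or makes move $s^++1$. The second and third sets each have fewer than $x$ elements. If $(s^-,s]$ contains no exit, then $C_{s^-}\subseteq C_s$. Otherwise (7), applied to the first such exit, gives $|C_{s^-}|<x$.

(b) Write $M=M(s,t)$ and $E=E(s,t)\ge1$. If $(s,t]$ contains no exit, then $E\ge1+2+\dots+|M|$, which suffices.

Otherwise $|C_\sigma|^2\le4E$. For $\sigma=s$ this follows from (7). For $\sigma=t$ it holds because the moves that formed $C_t$ all lie in $(s,t]$. Finally, (a) gives $|M\setminus C_\sigma|^2\lesssim1+\sum_{i\in M}\tau_i(\sigma)$. □

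Let $P_i(s,t)$ be the sum of the increments of block $i$ over the moves in $(s,t]$. Put

$$\Sigma(s,t)=\sum_{i\in[c]}\tau_i(s)\|P_i(s,t)\|,\qquad U(s,t)=\sum_{s<l\le t:\ \alpha_l(s)<a_l}a_l^2 .$$

The unannounced moves, measured by $U$, are the obstacle to convexity. The next result controls them.

**Proposition 4.5.** *For all $s<t$ we have $U(s,t)\le\Lambda^{-10}\big(E(s,t)+\Sigma(s,t)\big)$.*

*Proof.* We omit the arguments $(s,t)$. Let $s$ belong to round $p$.

*Regular moves.* By (7), the rounds whose exit lies in $(s,t]$ contribute at most $(11/X)^2E$. At most one further round $r$ has moves in $(s,t]$. If it has unannounced moves there, let $J$ be the largest $a_l^2$ among them. They contribute at most $J^2$.

Suppose $J\le4\max\{Q,|C_s|\}$. Then $r>p$ by Lemma 4.2(a), so $l_p\in(s,t]$. Now (7) gives $J^2\lesssim E/X^2$.

Otherwise the moves of round $r$ with $J/2<a_l^2\le J$ all lie in $(s,t]$. At least $J/4$ of their blocks are outside $C_s$. Lemma 4.4(a) gives $\Sigma\gtrsim J^{5/2}\ge\sqrt Q\,J^2$.

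In total, regular moves contribute $O(X^{-2})(E+\Sigma)$.

*Exits.* Exit $l_p$ is announced. So we may assume that the last exit in $(s,t]$ is $l_{p+W}$ with $W\ge1$. By Lemma 4.2(b), an unannounced exit has $w_r<2W$ or $w_r<8\eta^{-6}$. Since $\chi(2W)\ge2^\nu\ge4\eta^{-4}$, Lemma 4.1(c) bounds the contribution $U'$ of these exits by

$$U'\lesssim\Lambda G^2W\chi(2W)\le\Lambda X^{53}W. \tag{12}$$

Put $w=w_p$, $p_0=p-w+1$ and $\Delta=\rho(p_0,p+W)-\rho(p_0,p)$. We distinguish three cases.

*Case 1: $\Delta=0$.* Then $\pi(2w)\ge\pi(w+1)\ge2$, and hence

$$\pi(2w)\le(2w)^{2/3}/\chi(2w)\le w.$$

Every multiple of $\pi(2w)$ in $(p,p+w]$ is counted by $\rho(p_0,\cdot)$. Thus $W<\pi(2w)$.

It follows that $4W\le(2w)^{2/3}$, and so $\chi(2W)\le(2/3)^\nu\chi(2w)$. The first bound in (12) now gives

$$U'\lesssim\Lambda^{-39}G^2w^{2/3}=\Lambda^{-39}a_{l_p}^2\le\Lambda^{-39}E .$$

*Case 2: $\Delta>0$ and $W\le X^4w$.* Put $V=\min\{W,w\}$. Counting multiples of $\pi(2w)$ gives

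$$\Delta\ge Q\max\{1,\lfloor V/\pi(2w)\rfloor\}\ge QV/(4w^{2/3}).$$

By (6) and Lemma 4.1(a), at least $\Delta$ blocks outside $S_p$ move in $(l_p,t]$. Consider the first $\lceil QV/(4w^{2/3})\rceil\le Qw^{1/3}$ of them.

Such a block $i$ is not pinned at any stage in $[l_{p_0-1},l_p)$. Earlier stages are at distance at least $G\sqrt w$ from $s$. Later stages are at distance at least $Gw^{1/3}$. By (7), $\tau_i(s)\ge Gw^{1/3}$.

Let $l$ be the first move of $i$ after $l_p$. Its increment contains $e'_r$ for all $w$ indices $r\in[p_0,p]$, with $|M(l_r,l)|\le12QXw^{1/3}$. Hence $\|P_i(s,t)\|\gtrsim\sqrt{Q/X}\,w^{1/3}$. Summing over the blocks considered,

$$\Sigma\gtrsim Q^{3/2}GX^{-1/2}V\ge X^{57}W .$$

*Case 3: $W>X^4w$.* Put $j=\lfloor QW^{1/3}/4\rfloor$. By (7), $|C_s|\le11QW^{1/3}X^{-1/3}$. So Lemma 4.4(a) shows that at most $|C_s|+1+j/4\le j/2$ blocks have $\tau_i(s)<j/12$.

Let $r\in[p,p+W/2]$ be an integer. By (5) and (6), at least $j$ blocks other than the exit block of round $r$ move in $(l_r,t]$. The first $j$ of them receive an $e'_r$ coordinate of size at least $Q/\sqrt{j+1}$.

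Let $n_i\le W$ be the number of such $r$ for which block $i$ is among these first $j$. Then

$$\|P_i(s,t)\|\ge\frac{Q\,n_i}{\sqrt{W(j+1)}},\qquad\sum_{i:\ \tau_i(s)\ge j/12}n_i\ge\frac{Wj}4 .$$

Consequently $\Sigma\gtrsim Qj^{3/2}W^{1/2}\gtrsim Q^{5/2}W=X^{60}W$.

In Cases 2 and 3, (12) gives $U'\lesssim X^{-3}\Sigma$. Adding the bounds for regular moves and exits proves the claim for large $c$. □

## 5 From the Trajectory to a Convex Function

### 5.1 Gradients

Fix a block $i$ and a stage $s$. For each integer $j\ge0$, let $p_j$ be the first vector $P_i(s,t)$, $t>s$, of norm at least $2^j$, if there is one. Let $l\le s$ be the last move of block $i$. Define

$$v_i(s)=e_0+\frac{\gamma}{4a_l}\,e_l-\sum_j\frac{p_j}{\|p_j\|},$$

where the middle term is omitted if $i$ has not yet moved. The vector $v_i(s)$ changes only at moves of $i$. By (10), $\|v_i(s)\|\lesssim\Lambda$.

**Lemma 5.1.** *Let $y,y'$ be iterates in stages $s<t$.*

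(a) *If $i$ is not pinned at $s$, then $\langle v_i(s),y_{(i)}-y'_{(i)}\rangle\ge\frac\gamma4\|P_i(s,t)\|$.*

(b) *The number $\langle v_i(t),y'_{(i)}-y_{(i)}\rangle$ is nonnegative. It is at least $\gamma^2/4$ if $i\in M(s,t)$.*

*Proof.* (a) If $i\notin M(s,t)$, the block has not changed. Otherwise choose $j\ge0$ with $2^j\le\|P_i(s,t)\|<2^{j+1}$. The term with $p_j$ contributes at least $\gamma2^j$, and the other terms of the sum contribute nonnegatively. The middle term costs at most $\gamma/4\le\frac\gamma4\|P_i(s,t)\|$.

(b) Only the middle term contributes, and its coordinate is nondecreasing. If $i\in M(s,t)$, that coordinate has grown from $0$ to at least $\gamma a_l$. □

To an iterate $y^{(k)}$ in stage $s$ we assign the gradient

$$g^{(k)}=y^{(k)}+q(s),\qquad q(s)_{(i)}=-u(s)_{(i)}+\eta\,\tau_i(s)\,v_i(s).$$

For $s<t$ we have

$$\|q(t)-q(s)\|_\infty^2\lesssim\Lambda^2\eta^2d(s,t)^2=\Lambda^{-8}d(s,t)^2. \tag{13}$$

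Indeed, Lemma 4.3 handles $u$. If $i\notin M(s,t)$, then $v_i(s)=v_i(t)$ and $|\tau_i(s)-\tau_i(t)|\le d(s,t)$. Otherwise $\tau_i(s)$ and $\tau_i(t)$ are both at most $d(s,t)$.

We add one more data point, which will be the minimizer. With $\beta=\eta c/100$, put

$$y^*_{(i)}=-\beta e_0\ \ (i\in[c]),\qquad g^*=0,\qquad f^*=-\tfrac12c\beta^2 .$$

**Proposition 5.2.** *Any two data points $(y,g,f)$ and $(y',g',f')$ satisfy*

$$f'-f-\langle g,y'-y\rangle\ge\tfrac14\|y'-y\|^2+\|(g'-y')-(g-y)\|_\infty^2. \tag{14}$$

*Proof.* Denote the left side by $D$. First let $y,y'$ be iterates in stages $s,t$. Then

$$D=\tfrac12\|y'-y\|^2-\langle\bar u-u(s),y'-y\rangle+\eta\sum_i\tau_i(s)\langle v_i(s),y_{(i)}-y'_{(i)}\rangle. \tag{15}$$

If $t\le s$, the second term vanishes by Lemma 4.3. If $t=s$, the third term vanishes too, because only pinned blocks differ. This proves (14) for $t=s$.

If $t<s$, then (9), Lemma 5.1(b) and Lemma 4.4(b) give

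$$D-\tfrac14\|y'-y\|^2\gtrsim\eta\gamma^2d(s,t)^2\gtrsim\Lambda^{-7}d(s,t)^2. \tag{16}$$

Now let $t>s$. The second term of (15) involves only the unannounced moves in $(s,t]$ and the $e'_r$ coordinates with $s<l_r<t$. By Proposition 4.5,

$$\langle\bar u-u(s),y'-y\rangle\le U+(1+\Lambda)X^{-4}E\le2\Lambda^{-10}(E+\Sigma).$$

So (9) and Lemma 5.1(a) give

$$D-\tfrac14\|y'-y\|^2\ge\big(\tfrac14\eta\gamma^2-2\Lambda^{-10}\big)(E+\Sigma).$$

Since $\Sigma\ge\sum_{i\in M(s,t)}\tau_i(s)$, Lemma 4.4(b) again yields (16). For large $c$, (13) and (16) imply (14).

It remains to compare $y^*$ with an iterate $y$ in stage $s$. Since $|C_s|\le c/2$, Lemma 4.4(a) gives $\sum_i\tau_i(s)\ge c^2/100$. Hence $-\langle g,y^*\rangle\ge c\beta^2$. Also $\langle g,y\rangle\ge-\|\bar u\|^2$ and $-\|\bar u\|^2\le f\le0$. For either order of the two points, this gives

$$D\ge\tfrac12c\beta^2-\|\bar u\|^2.$$

The right side of (14) is $\frac14c\beta^2+O(c^2+\|\bar u\|^2)$. By (10), $c^2+\|\bar u\|^2=o(c\beta^2)$, which completes the proof. □

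### 5.2 Proof of Theorem 2.2

Replace each data point by $(y,\ g-\frac14y,\ f-\frac18\|y\|^2)$. For any vectors $h,h'$,

$$\|\tfrac34h+h'\|_\infty^2\le9\big(\tfrac18\|h\|^2+\|h'\|_\infty^2\big).$$

By (14), Lemma 3.1 therefore applies with $K=9/2$ and $Z\le T+c+2\le c^3$. Let $\phi$ be the interpolant and set

$$\psi=\frac1L\Big(\phi+\frac18\|\cdot\|^2\Big).$$

This function is $1/(400\Lambda)$-strongly convex. Its block Lipschitz constants are at most $(27e\Lambda+\frac14)/L\le\frac34$. It has value $f^{(k)}/L$ and gradient $g^{(k)}/L$ at $y^{(k)}$, and its minimizer is $y^*$.

The selected block is always pinned. By Lemma 4.3, its block of $g^{(k)}$ equals $y^{(k)}_{(i_k)}$ minus the sum in (8). So for $\gamma=1/L$, step (8) is update (G).

For $\gamma=1$, the selected block belongs to $C_s$ in the stage $s$ reached after the step. Its gradient there is zero by Lemma 4.3, so (8) is update (E).

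By induction, the rule applied to $\psi$ sees the same information and makes the same selections as in the construction. Finally, $f^{(0)}=0$ and (10) give

$$\frac{\psi(y^{(T)})-\psi^*}{\psi(y^{(0)})-\psi^*}\ge1-\frac{2\|\bar u\|^2}{c\beta^2}\ge\frac34 .\qquad\square$$

### 5.3 Proof of Theorem 2.3

Apply the construction to every sequence in $[c]^T$. This gives functions $\psi_1,\dots,\psi_J$, which we translate to have minimum $0$ at the origin. Each trajectory then has norms between $\sqrt c\,\beta$ and $2\sqrt c\,\beta$.

The rescaling $\psi_j\mapsto a^2\psi_j(\cdot/a)$ preserves all constants. For a large number $H$, we may thus place trajectory $j$ in the shell $e^{jH}\le\|y\|\le2e^{jH}$.

Choose a smooth partition of unity $\theta_1,\dots,\theta_J$ on $\mathbb R$ with the following properties:

- $\theta_j=1$ on $[j-\frac13,j+\frac13]$, with $\theta_1=1$ on $(-\infty,1]$ and $\theta_J=1$ on $[J,\infty)$;
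- at most two of the functions are nonzero at any point;
- their first two derivatives are bounded by an absolute constant.

Put

$$\psi(y)=\sum_j\theta_j\big(H^{-1}\ln\|y\|\big)\,\psi_j(y),\qquad\psi(0)=0 .$$

By (2), each $\nabla\psi_j$ is $c$-Lipschitz. Hence $\psi_j(y)\le c\|y\|^2$ and $\|\nabla\psi_j(y)\|\le c\|y\|$. The weights have gradients $O(1/(H\|y\|))$ and Hessians $O(1/(H\|y\|^2))$. So $\nabla\psi$ is Lipschitz, and almost everywhere

$$\nabla^2\psi=\sum_j\theta_j\nabla^2\psi_j+O(c/H).$$

Each $\psi_j$ has modulus $1/(400\Lambda)$ and block constants at most $\frac34$. Thus $\psi\in\mathcal S_\mu$ for large $H$, and $\psi^*=0$. Near trajectory $j$ we have $\psi=\psi_j$. That trajectory is therefore a run of Algorithm 1 on $\psi$ and satisfies (3). □

**Remark 5.3.** In both theorems, $L_i=1$ can be made the smallest valid constant. Add $\kappa_i\operatorname{dist}(y_{(i)},\mathcal B)^2$ to $\psi$, where the ball $\mathcal B$ contains the blocks of all data points. This does not affect the runs. The best constant of block $i$ is continuous and unbounded in $\kappa_i\ge0$, so it equals $1$ for some $\kappa_i$.

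## 6 Block Sparse Kaczmarz with a Fixed Order

Let $A$ consist of $c$ nonzero blocks of rows $A_{(i)}$, with $m$ rows in total. As in [10], overlapping blocks are handled by repeating rows. Rescale the equations so that $\|A_{(i)}\|=1$. Consider

$$\psi(y)=\Phi(A^\top y)-\langle b,y\rangle, \tag{17}$$

where $b$ is in the range of $A$ and $\Phi$ is convex with 1-Lipschitz gradient. With $z=A^\top y$, update (G) reads

$$x^{(k)}=\nabla\Phi(z^{(k)}),\qquad z^{(k+1)}=z^{(k)}-A_{(i_k)}^\top\big(A_{(i_k)}x^{(k)}-b_{(i_k)}\big).$$

If $\nabla\Phi$ is soft shrinkage, this is Block Sparse Kaczmarz for (1). The smoothed shrinkage of [10] gives the regularized method of that paper.

For the classical Kaczmarz method, a well chosen permutation removes a logarithmic factor from the cyclic bound [9]. It cannot remove the gap of [14]. We allow a slightly longer period.

**Theorem 6.1.** *Let $\theta=10\ln(2m)$, and let $N=2^\ell$ be the smallest power of two with $N\ge8c\theta$. Draw $i_0,\dots,i_{N-1}$ independently and uniformly from $[c]$. With probability at least $3/4$, update (G) with this sequence satisfies*

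$$\frac1c\sum_{k<N}\|\nabla\psi(y^{(k)})\|^2\le C\ln^5(2m)\,\big(\psi(y^{(0)})-\psi(y^{(N)})\big) \tag{18}$$

*simultaneously for all functions (17) and all $y^{(0)}$. Here $C$ is an absolute constant.*

Fresh uniform sampling satisfies (18) in expectation, with the factor $2$ in place of $C\ln^5(2m)$.

*Proof.* Consider paths $\xi=(\xi_0,\dots,\xi_{N-1})$ in the row space of $A$. For a dyadic interval $I\subseteq\{0,\dots,N-1\}$ with $|I|\ge2$, let $\delta_I\xi$ be the mean of $\xi$ over the right half of $I$ minus its mean over the left half. Put

$$\mathsf E=\frac1c\sum_k\|A\xi_k\|^2,\qquad\mathsf V=\sum_I\|\delta_I\xi\|^2 .$$

Let $\bar\xi$ be the mean of the path. The Haar expansion $\xi_k=\bar\xi+\sum_{I\ni k}\pm\frac12\delta_I\xi$ gives, for all $i$ and $k$,

$$\|A_{(i)}\xi_k\|^2\le\frac{2c}N\mathsf E+\frac\ell2\mathsf V.$$

The right side is a positive definite form on a space of dimension at most $Nm$. Apply the lower bound in (A.2) with this form as the squared norm. Also apply the upper bound in (A.2) on the row space, once for each $I$. Except with probability $2Nme^{-\theta}\le\frac14$, we obtain

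$$\mathsf E\le4\sum_k\|A_{(i_k)}\xi_k\|^2+2\theta\ell\,\mathsf V\qquad\text{for all paths }\xi, \tag{19}$$

$$\sum_{k\in I}\|A_{(i_k)}v\|^2\le\frac{2|I|}c\|Av\|^2+\theta\|v\|^2\qquad\text{for all }I\text{ and }v. \tag{20}$$

Now fix $\Phi$, $b=A\hat x$ and $y^{(0)}$. Let $\xi_k$ be the projection of $x^{(k)}-\hat x$ onto the row space. Then $\nabla\psi(y^{(k)})=A\xi_k$, and the steps are $h_k=-A_{(i_k)}\xi_k$. They satisfy

$$\mathsf H:=\sum_k\|h_k\|^2\le2\big(\psi(y^{(0)})-\psi(y^{(N)})\big).$$

Cocoercivity of $\nabla\Phi$ gives $\|\xi_k-\xi_j\|^2\le\langle\xi_k-\xi_j,z^{(k)}-z^{(j)}\rangle$. Sum this over $j,k\in I$ with weight $2/|I|^2$, and then over all $I$. By orthogonality of the Haar functions,

$$\sum_I\omega_I\|\delta_I\xi\|^2\le\sum_I\omega_I\langle\delta_I\xi,\delta_Iz\rangle,\qquad\omega_I=\sum_{I'\supseteq I}\frac{|I|}{|I'|}\in[1,2].$$

Each $\delta_Iz$ is a combination of the vectors $A_{(i_k)}^\top h_k$, $k\in I$, with coefficients in $[0,1]$. Moreover $\sum_I|I|\,\|A\delta_I\xi\|^2\le4c\mathsf E$. So the Cauchy–Schwarz inequality and (20) give

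$$\mathsf V^2\le4\ell\,\mathsf H\,(8\mathsf E+\theta\mathsf V).$$

By (19), $\mathsf E\le4\mathsf H+2\theta\ell\mathsf V$. It follows that $\mathsf V\lesssim\theta\ell^2\mathsf H$, and then $\mathsf E\lesssim\theta^2\ell^3\mathsf H$. Since $\ell\lesssim\ln(2m)$, this is (18). □

**Corollary 6.2.** *Every $A$ has a periodic order, of period $O(c\ln(2m))$, with the following property. Suppose a function (17) satisfies $\|\nabla\psi\|^2\ge2\mu(\psi-\psi^*)$ with $0<\mu\le1$. Then update (G) halves its gap within $O(c\ln^5(2m)/\mu)$ steps from every starting point.*

*Proof.* Repeat a sequence satisfying (18). Function values are nonincreasing, so each period divides the gap by at least $1+2\mu N/(Cc\ln^5(2m))$. □

For problem (1), the hypothesis holds with some $\mu>0$ [11]. The dual gap also bounds $\frac12\|x^{(k)}-x^*\|^2$, where $x^*$ solves (1).

Now take the block dimensions and the modulus of Theorem 2.3, so that $m=c^4$. Every function of the form (17) in $\mathcal S_\mu$ has an order that halves its gap in $O(c\ln^6c)$ steps from every starting point. For the function of Theorem 2.3, every order needs $c^{3-o(1)}$ steps from some starting point.

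## 7 Conclusion and Further Work

With the standard steps and only block Lipschitz constants available, no deterministic rule improves the worst-case exponent of the cyclic order. Sparse Kaczmarz duals have more structure, since the single matrix $AA^\top$ bounds their curvature everywhere. This is enough to replace fresh randomness by one fixed order.

Our lower bounds are asymptotic, and the threshold $c_0$ is very large. We have not proved them for scalar blocks. We have also not obtained the factor $1/\mu$ for moduli much smaller than $1/\ln c$. Both questions remain open, as does the necessity of the loss $\exp(C(\ln\ln c)^2)$.

## A Mathematical Background

### A.1 Uniform Smoothness

For $r\ge2$, the $\ell_r$ norm satisfies [2]

$$\|a+b\|_r^2+\|a-b\|_r^2\le2\|a\|_r^2+2(r-1)\|b\|_r^2. \tag{A.1}$$

### A.2 Matrix Chernoff Bounds

Let $Y_k$ be independent symmetric $D\times D$ matrices with $0\preceq Y_k\preceq I$, and put $\bar Y=\sum_k\mathbb EY_k$. Each of the inequalities

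$$\sum_kY_k\succeq\tfrac12\bar Y-\theta I,\qquad\sum_kY_k\preceq2\bar Y+\theta I \tag{A.2}$$

fails with probability at most $De^{-\theta}$.

To see this, we use [16, Cor. 3.3], which states that $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$ for fixed symmetric $H$. Apply it successively, together with $\log\mathbb Ee^{\pm Y_k}\preceq(e^{\pm1}-1)\mathbb EY_k$. This gives

$$\mathbb E\operatorname{tr}\exp\Big(\pm\sum_kY_k-(e^{\pm1}-1)\bar Y\Big)\le D.$$

Markov's inequality yields (A.2), since $1-e^{-1}\ge\frac12$ and $e-1\le2$.
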